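\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\DT}{\textsf{DebatingTournament}}
\newcommand{\TP}{\textsf{3-Partition}}

\title{This House Proves that Breaking in a\\ Debating Tournament is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a British Parliamentary debating tournament, each game is played by
four teams that are adjacent in the current ranking. After the last
preliminary round the best $b$ teams \emph{break}, i.e., they qualify
for the knock-out phase. Neumann and Wiese showed that one can decide in
polynomial time whether a given team can still break if the number $k$
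of remaining rounds is a constant. We prove that the problem is
\NP-complete if $k$ is part of the input and given in unary. This holds
for the ordinary encoding that lists all $n$ teams, even if $b=n/2$,
$k\le n/48$, all initial scores are integers between $0$ and $n$, and at
most $24$ teams share an initial score. It follows that it is
\coNP-complete to decide whether a team is certain to break. A tournament
has no schedule in which a reduction could place its gadgets. We show
that small deviations from an even distribution of scores behave like
particles on a line, and we use these particles to simulate parallel
machines.
\end{abstract}

\section{Introduction}

Debaters are trained to argue about anything, but between two rounds of
a tournament most of them argue about one thing: who can still make it
to the knock-out phase. In the British Parliamentary format the rules
behind this question are short. The teams are sorted by their points,
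the ranking is cut into groups of four, and each group plays a game that
awards $3$, $2$, $1$ and $0$ points. This is repeated for a fixed number
of rounds, and then the best $b$ teams \emph{break}.

Neumann and Wiese~\cite{NW} introduced the problem \DT{} of deciding
whether a team $t_1$ can still break when $k$ rounds are left. They
solved it in time $n\cdot 2^{(2b)^{O(k)}}$ and in time $n^{O(k^4)}$.
They also proved that the corresponding problem for a debating
\emph{league}, where the games are scheduled in advance, is \NP-hard
with two remaining games per team. As they observed, that proof does not
carry over to tournaments. To our knowledge, the complexity of \DT{}
without a bound on $k$ has been open since.

There is a reason to expect tournaments to be easy. Hardness proofs for
leagues encode a formula or a set system in the schedule. A tournament
has no schedule, and teams with equal scores are interchangeable. An
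instance is little more than a sorted list of numbers, and the same rule
is applied to every part of this list in every round.

\subsection{Our contribution}

We prove that \DT{} is \NP-hard, and \NP-complete if $k$ is given in
unary (Theorem~\ref{thm:main}). Our instances contain no large numbers.
Every team is listed, the scores and the number of rounds are at most
$n$, and the question is whether $t_1$ can finish in the upper half.
Hence, unless $\textsf{P}=\NP$, the algorithms of~\cite{NW} cannot be
improved to run in time polynomial in $n$ and $k$. We also show that it
is \coNP-complete to decide whether $t_1$ breaks for \emph{all} outcomes
of the remaining games (Theorem~\ref{thm:safe}). As in~\cite{NW}, the
initial scores are arbitrary input and need not come from earlier
rounds. Our reduction uses $b=n/2$ and leaves the case $b=1$ open.

The proof starts from a table with about $16$ teams on each score. We
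describe the deviations from this table by positive and negative
particles on a line. Team $t_1$ breaks exactly if it can collect three
positive particles in each round while particles of opposite signs never
meet. We pack the particles into dense blocks of alternating signs and
leave very little free space. A negative particle can cross a positive
block only if it carries some of this space along, and it keeps the
space until it has left the block. Thus a crossing is a job that cannot
be preempted, and the free space is a pool of machines. The clock of
this scheduling problem is the \emph{score} at which something happens,
rather than the round. The main work is to show that no outcome of the
games can do better than a schedule.

\subsection{Other related work}

Schwartz~\cite{Schwartz} solved the elimination problem for baseball by
network flows. For soccer with three points for a win the problem is
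\NP-hard~\cite{BGHS,KP01}. Kern and Paulusma~\cite{KP04} classified the
scoring rules for games between two teams, and Cechl\'arov\'a,
Potpinkov\'a and Schlotter~\cite{CPS} studied the influence of the
structure of the schedule. Aziz et al.~\cite{Aziz} proved that it is
\NP-complete to decide whether some draw of a knock-out tournament makes
a given player win. In all of these problems the input contains a graph
on the teams. Work on Swiss systems has considered, for instance,
deliberate losses~\cite{CFL} and the quality of the final
ranking~\cite{CSz}.

Our first step turns a tournament into a process in which piles of chips
are split as evenly as possible. Such processes are known from discrete
load balancing~\cite{RSW}, from the Propp machine~\cite{CS}, and from
the liar machine of Cooper and Ellis~\cite{CE}. The last two papers
prescribe the behavior of the process by \emph{parity forcing}, which
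uses a number of chips that is exponential in the number of steps. Here
this would mean exponentially many teams, so we work with piles of
bounded height instead. The only result from the literature that our
proofs use is the strong \NP-hardness of \TP~\cite{GJ}.

\section{Debating Tournaments}

We use the model of~\cite{NW}, with integer scores. There are teams
$t_1,\dots,t_n$, where $4$ divides $n$. Before each round they are
ranked by their points. Team $t_1$ wins all ties, and other ties are
broken by a fixed order. The teams with ranks $4i+1,\dots,4i+4$ play a
game, whose outcome is any assignment of the points $0,1,2,3$ to them.

\begin{definition}
An instance of \DT{} consists of initial scores $s_1,\dots,s_n$ and
numbers $k$ and $b$. The question is whether the games of $k$ rounds
have outcomes after which at most $b-1$ teams have more points
than~$t_1$.
\end{definition}

\begin{theorem}\label{thm:main}
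\DT{} with $k$ given in unary is \NP-complete. It is \NP-hard even if
$b=n/2$, $k\le n/48$, all initial scores lie in $\{0,\dots,n\}$, and at
most $24$ teams have the same initial score.
\end{theorem}

The outcomes of the games are a certificate, so the problem is in \NP.
To prove hardness we first translate it into a game with particles.
Throughout, round $r$ leads from time $r$ to time $r+1$.

\begin{definition}
A \emph{start} places positive and negative particles on the
\emph{levels} $1,\dots,3k$. Each level holds at most four particles, all
of the same sign, and there are exactly $3k$ positive particles. A
\emph{play} consists of rounds $r=0,\dots,k-1$. In round $r$ each
particle advances by $0$, $1$, $2$ or $3$ levels, subject to the
following rules.
\begin{enumerate}[(G1)]
\item Particles on the same level advance by different amounts.
\item From each of the levels $3r+1$, $3r+2$, $3r+3$ a positive particle
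advances to level $3r+3$. These three are \emph{collected} and leave the
game. All other particles end above level $3r+3$.
\item Particles that end above level $3k$ are discarded. Among the
remaining ones, no two of opposite signs end on the same level.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:game}
From a start one can compute, in time polynomial in $k$, an instance of
\DT{} that satisfies the restrictions of Theorem~\ref{thm:main} and in
which $t_1$ can break if and only if the start admits a play.
\end{lemma}

\begin{proof}
For $1\le u\le 3k$ let $h_0(u)$ be the signed number of particles on
level $u$, and let $h_0(0)=5$. For each such $u$ we create
$16-h_0(u-1)+h_0(u)\in[7,24]$ teams with $u$ points. We add $8-h_0(3k)$
teams with $3k+1$ points, and five teams with $0$ points, one of which
is $t_1$. Then $n=48k+8$, and we set $b=24k+4$.

Consider any outcomes of the games. For $3r\le u\le 3k$ let $N_r(u)$ be
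the number of teams with more than $u$ points at time $r$, and put
\[
\Lambda_r(u)=48k+8-16u+24r,\qquad h_r(u)=\Lambda_r(u)-N_r(u).
\]
For $r=0$ this agrees with the definition above. Let $g_r(u,p)$ be
$\Lambda_r(u)/4$ minus the number of those $N_r(u)$ teams that score $p$
points in round $r$. These teams form a prefix of the ranking, so they
fill some games completely and at most one game partly. Since $4$
divides $\Lambda_r(u)$, we get
\begin{equation}\label{eq:split}
g_r(u,p)\in\{\lfloor h_r(u)/4\rfloor,\lceil h_r(u)/4\rceil\},\qquad
\sum_{p=0}^3 g_r(u,p)=h_r(u).
\end{equation}
Since $\Lambda_{r+1}(u)=\sum_p\Lambda_r(u-p)/4$, we also get
\begin{equation}\label{eq:step}
h_{r+1}(u)=\sum_{p=0}^3 g_r(u-p,p).
\end{equation}

Suppose that $t_1$ breaks. It ends with at most $3k$ points, so
$N_k(3k)\le b-1$, which means $h_k(3k)\ge5$. By induction, $|h_r(u)|\le4$
for all $u>3r$. Hence $h_{r+1}(3r+3)\le\lceil h_r(3r)/4\rceil+3$. It
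follows that $h_r(3r)=5$ for all $r$, and that $g_r(3r+3-p,p)=1$ for
$p=0,1,2$. For $u>3r$ we read $g_r(u,p)=\pm1$ as a particle of this sign
that advances from $u$ to $u+p$. The sum $\sum_{u>3r}\max\{h_r(u),0\}$
starts at $3k$ and loses at least $3$ in each of the $k$ rounds. So it
always loses exactly $3$. Thus no positive particle cancels against a
negative one, and only the three collected ones end on a level at most
$3r+3$. Negative particles are above level $3r+3$ already at time $r$.
We have found a play.

Conversely, a play defines values $g_r(u,p)$ for $u>3r$. We add
$g_r(3r,3)=2$ and $g_r(3r,p)=1$ for $p\le 2$. Then \eqref{eq:split} and
\eqref{eq:step} hold with $h_r(3r)=5$. We realize these values round by
round. We have $N_r(u)-N_r(u+1)\ge7$, so each game is filled partly by
at most one of the prefixes. If the prefix for $u$ contains $\rho$ teams
of a game, where $0<\rho<4$, then \eqref{eq:split} prescribes a set of
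$\rho$ different points for them, and we assign these points. Moreover
$N_r(3r)\equiv3\pmod 4$. So if $t_1$ has $3r$ points, it plays against
the last three teams of the prefix for $u=3r$. They get $0$, $1$ and $2$
points, and $t_1$ gets $3$. In the end $t_1$ has $3k$ points and
$N_k(3k)=b-1$.
\end{proof}

\section{The Particle Game}

In this section we reduce \TP{} to the question whether a start admits a
play. We are given positive integers $a_1,\dots,a_{3m}$ with sum
$m\sigma$ and $\sigma/4<a_j<\sigma/2$. We have to decide whether they
can be split into $m$ classes of sum $\sigma$, or equivalently of sum at
most $\sigma$. This is \NP-hard even if the numbers are given in
unary~\cite{GJ}. Instances with bounded $m$ can be solved directly, so
we assume that $m$ exceeds a sufficiently large absolute constant. All
constants hidden in $O(\cdot)$ are absolute.

\subsection{The construction}

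The \emph{position} of a particle on level $u$ at time $r$ is $z=u-2r$.
In one round a position changes by $-2$, $-1$, $0$ or $+1$. Smaller
positions are to the \emph{left}. A \emph{block} on $[v,w]$ consists of
particles of one sign, with
\[
2,3,3,\dots,3,3,2
\]
particles at the positions $v,\dots,w$. Its \emph{width} is $w-v+1$.
Blocks can be modified in a few ways, and each case comes with a
\emph{default motion}.

\begin{enumerate}[(D1)]
\item A block \emph{rests} if each move $z\to z'$ with $z,z'\in[v,w]$ and
$|z-z'|\le1$ is made by one particle. A \emph{hole} is a missing
particle. A hole at $z$ rests if the move $z\to z$ is left out.
\item A \emph{runner} is an additional particle with the sign of the
block. It moves by $-2$ in each round, so it stays on its level.
\item A \emph{flyer} is a negative particle that replaces the three
particles at a position $y$ of a positive block, where $v<y<w$. It moves
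to $y+1$. The positive particles make all resting moves that neither
start at $y$ nor end at $y+1$. In addition they make the moves
$y+1\to y-1$ and $y+2\to y$, as far as these lie in $[v,w]$. For
$y+1<w$ the result is the same block with the flyer at $y+1$.
\item Rule (G2) collects particles that move from the positions $r+1$,
$r+2$, $r+3$ to $r+1$. A positive block on $[r+1,w]$ provides them by
resting, except that $r+3\to r+2$ is replaced by $r+3\to r+1$. The
result is a block on $[r+2,w]$.
\end{enumerate}

Let $K=76m$, $E=m^7$ and $q=6\sigma E$. Our start consists of adjacent
blocks with alternating signs, beginning at position $1$:
\[
F^+\ L^-\ \bigl(\,X^+\,Y^-\,Z^+\ \ S_1^-\,P^+\,S_2^-\,Q^+\,S_3^-\,\bigr)^{4m-1}\
X^+\,Y^-\,Z^+ .
\]
Each triple $X,Y,Z$ is a \emph{separator}, and each group
$S_1,P,S_2,Q,S_3$ is a \emph{gadget}. We call the very last block $Z^*$.
There are $I=32m-4$ pairs of adjacent blocks.

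The first $m-1$ gadgets are \emph{starters}, in which $P$ and $Q$ have
width $m^2$. The other $3m$ gadgets are \emph{jobs}. In job $j$ the
block $P$ has width $a_jE$, and $Q$ has width $q$. All remaining blocks
except $F$ and $Z^*$ have width $10q$. Let $W$ be the total width of all
blocks other than $F$ and $Z^*$, and let $z_0=3W^3$. The block $F$ lies
on $[1,z_0+W]$, and $Z^*$ lies on $[z_0+2W+1,z_0+4W]$. We define four
multiples of~$3$:
\[
c_0=z_0-3,\quad c_1=c_0+3W-18K,\quad c_2=c_1+3\sigma E+6m^6,\quad
c_3=c_1+5q .
\]
The blocks are modified as follows.
\begin{itemize}
\item $F$ has a flyer at position $z_0$, which we call the \emph{clock}.
\item $L$ and all blocks $S_i$ have one hole, at their last position.
These are $12m-2$ holes. The number of particles in each of these blocks
is a multiple of $3$.
\item $Z^*$ has runners at the $3m$ even positions in $(c_2-6m,c_2]$ and
at the $9m$ even positions in $(c_3-18m,c_3]$.
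\end{itemize}
Finally we put up to two single positive particles on the positions
after $Z^*$, so that the number of positive particles is a multiple of
$3$. We call this number $3k$. Since $3k>z_0+4W+2$, this is a start. Its
size is polynomial in $m$ and $\sigma$.

The idea is that three holes form a machine, and that levels measure
the time of the schedule. Near level $c_1$ the clock arrives at $L$ and
provides one machine, which the starters turn into $m$ machines. A job
needs a machine while a flyer crosses its block $P$. At level $c_2$ the
first runners take the machines away. After that, only the jobs that
were processed can send a flyer through $Q$. This frees the holes that
the remaining runners need at level $c_3$.

\subsection{From a partition to a play}

A hole can \emph{walk} from $z$ to an adjacent position $z'$ of its
block: we leave out the move $z\to z'$ instead of $z\to z$. Several holes
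can walk at once if they leave out different moves. This lets us
rearrange $O(m)$ holes within distance $O(m)$ of the end of a block in
$O(m^2)$ rounds. We use the following three operations.

\medskip\noindent\emph{Handover.}
A block on $[v,w]$ with one hole at $w-1$ and two holes at $w$ is just a
block on $[v,w-1]$. Holes at $w-2,w-1,w$ reach this pattern in one
round. In the same way, the empty position $w$ can be regarded as part
of the next block, which then has three holes at its left end. So three
holes can pass from the right end of a block to the left end of the next
one.

\medskip\noindent\emph{Flight.}
A negative block on $[v,y]$ with holes at $y-1$ and $y$ is a block on
$[v,y-1]$ together with a single particle at $y$. Let the next block lie
on $[y+1,w]$. The moves of (D3) for the interval $[y,w]$ are possible in
this situation too, and they turn the single particle into a flyer.
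After $w-y$ rounds it arrives at $w$, and the positive particles form a
block on $[y,w-1]$. We regard the particle at $w$ as part of the
following negative block, which then has holes at $w$ and $w+1$. So two
holes can pass from one negative block to the next. The flyer advances
by three levels per position.

\medskip\noindent\emph{Transfer.}
Suppose that a hole rests at an even position near the left end of a
block. At an even position $z$ near the right end, the particle that
would move $z\to z$ becomes a runner. It leaves a hole at $z$, runs to
the first hole and stays there. The runner can use any even level.

If the block contains a flyer far from its ends, we transfer three holes
at once, with runners on even levels $u$, $u+2$, $u+4$. We choose $u$
modulo $3$ such that at some time the flyer is at a position $y$ and the
runners are at $y+3$, $y+5$, $y+7$. At this time the positive particles
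can be regarded as blocks on $[v,y-1]$ and $[y+1,w]$ with five runners
at $y-1,y+1,\dots,y+7$. We let the two blocks and the flyer rest for
three rounds. The runners jump over $y$ and arrive at
$y-7,y-5,\dots,y+1$. This is again one block with a flyer at $y$, now
with three runners at $y-7$, $y-5$, $y-3$, and the default motion
resumes.

\medskip
Each operation, including the walks that prepare it, differs from the
default motion only within an interval of $O(m^2)$ levels. For a flight
this holds separately for its beginning and its end. Particles never
lose levels, and at any fixed position the order of the levels is the
order of time. Hence we can specify a play \emph{in the order of
increasing levels}, by carrying out operations one after another on
disjoint intervals of levels. In this order a transfer is fast, however
wide the block is.

\begin{lemma}\label{lem:yes}
If the instance of \TP{} has a solution, then the start admits a play.
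\end{lemma}

\begin{proof}
All particles follow the default motion unless we say otherwise, and the
single particles after $Z^*$ keep their positions. Between operations,
holes rest at distinct positions near the right end of their block, or
at even positions near the left end in the case of $Z^*$. A \emph{token}
is a group of three holes. Tokens move to the right by handovers and
transfers. We describe a gadget by the numbers of holes in
$S_1,S_2,S_3$, initially $(1,1,1)$. There will be $O(m^2)$ operations,
which take $O(m^4)$ levels in total, apart from the duration of the
flights.

\emph{Stage 1.} The clock leaves $F$ on level $z_0+3W=c_1+O(m)$. It adds
two holes to $L$, which then holds a token. We move the token into the
block $S_1$ of the first starter. Three flights give
\[
(4,1,1)\to(2,3,1)\to(0,5,1)\to(0,3,3),
\]
so we gain a token. We take all tokens along and repeat this in each
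starter. By level $c_1+O(m^4)$ there are $m$ tokens to the left of the
first job.

\emph{Stage 2.} Token $i$ sets out on level $c_1+im^5$ and visits the
jobs of the $i$-th class from left to right. In each of them it enters
$S_1$, a flight through $P$ turns $(4,1,1)$ into $(2,3,1)$, and the
token continues from $S_2$. This leaves $(2,0,1)$ behind. In the end the
token moves into $Z^*$.

A flight through $P$ takes $3a_jE+O(m)$ levels, since at most $m$ tokens
pass it. So all operations of token $i$ take place within $O(m^4)$ of
levels that are congruent to $c_1+im^5$ modulo $3E$. Therefore different
tokens use disjoint levels, and a token that passes a flyer finds it far
from the ends of its block. All tokens are in $Z^*$ by level
$c_1+m^6+3\sigma E+O(m^4)<c_2-6m$. The first $3m$ runners fill their
holes.

\emph{Stage 3.} After level $c_2$ each job performs two flights,
$(2,0,1)\to(0,2,1)\to(0,0,3)$. The jobs have no block in common and do
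this in parallel. Then we move the $3m$ new tokens into $Z^*$. This is
finished by level $c_2+3\sigma E+3q+O(m^4)<c_3-18m$, and the remaining
$9m$ runners fill the holes.

All these operations take place on levels in $[c_1,c_3]$ and at
positions in $[z_0+W-O(m),\,z_0+2W+O(m)]$, hence at times between $0$
and $2W$. At time $2W$ the blocks have no holes, runners or flyers.

\emph{Stage 4.} It remains to bring all positive particles into $F$. In
a resting block on $[v,w]$ we may think of one particle per position as
standing still, while the others travel back and forth between $v$ and
$w$. If the travelling particles do not turn at $w$, they leave the
block one per round at speed $+1$. When they are gone, the standing
particles follow at speed $+1$. We send off the single particles after
$Z^*$ at speed $+1$, and then dissolve all blocks except $F$ in this way,
from right to left. Now the $O(W)$ particles outside $F$ have distinct
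positions. We move them further to the right, one at a time, to distinct
positions beyond $z_0+5W$. The positive ones stop at even positions and
the negative ones at odd positions.

The number of particles in $F$ is $1$ modulo $3$, so there are $3j-1$
positive particles outside $F$, for some $j\le 3W+1$. We add $j$ empty
positions to $F$, one by one, and walk the resulting $3j$ holes to
distinct even positions. The outside positive particles run to the left
at speed $-2$ and fill all but one of the holes. They never meet a
negative particle. The last hole walks to the last position of $F$. All
this is done by time $O(W^2)$, when the left end of $F$ is still far
away.

From now on (D4) shortens $F$ until it is $(2,3,3,1)$. In the next round
we use (D4), except that the last particle keeps its position, and
obtain $(2,2,2)$. Then one particle from each position is collected and
the other one moves by $+1$, which gives $(1,1,1)$. These are collected
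in the last round. Three positive particles were collected in every
round, so the play has $k$ rounds.
\end{proof}

\subsection{From a play to a partition}

We now fix an arbitrary play. Its particles need not keep the shape of
blocks, so we analyze it only by counting.

To avoid boundary cases we give the play a past. Let $T=z_0$ and run the
default motion backwards to time $-T$. At time $r<0$ the block $F$ begins
at position $r+1$, the clock is at $z_0+r$, the runners are on their
levels, and everything else rests. We also lengthen $Z^*$ so that it
reaches beyond level $c_3+4$ already at time $-T$. From time $0$ on this
changes nothing on the levels up to $c_3+4$, and we never look at higher
levels.

At each time we number the particles of each sign from left to right,
with the collected ones first, and we identify a particle with its
number. Then particles of the same sign never change their order, and
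each particle still advances by $0$ to $3$ levels per round. From now on
a block $B$ is the set of particles that form it at time $-T$, and $|B|$
is their number. The clock belongs to no block.

A \emph{cut} is a multiple $c$ of $3$ with $c_0\le c\le c_3$. For
$-T\le r<c/3$, \emph{row} $r$ of the cut consists of the six possible
moves in round $r$ from a level at most $c$ to a level above $c$. A move
that no particle makes is a \emph{vacancy}. A row without vacancies is
\emph{full}. Of the particles that are on levels at most $c$ at time
$-T$, exactly $c+3T$ are collected by time $c/3$. Each of the others
\emph{crosses} the cut in exactly one row.

Later rows lie further to the left. Accordingly, we order the particles
\emph{at the cut} from left to right as follows. First come the $c+3T$
collected ones. Then come the crossing ones, by decreasing row, and
within a row in their order at the beginning of that round. Last come
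those that are above level $c$ at time $-T$. This order is consistent
with our numbering. Let $f(c)$ be the number of runners of the start on
levels at most $c$.

\begin{lemma}\label{lem:budget}
The cut $c$ has exactly $2I+12m+1-f(c)\le K$ vacancies, and at least one
of them is in its leftmost row. Among any $5K+1$ crossing particles, one
crosses in a full row.
\end{lemma}

\begin{proof}
At time $-T$ there are $c+3T$ occupied levels up to $c$. Compared with
three particles per level, there are $f(c)$ additional runners. One
particle is missing at the left end of $F$, two for each pair of
adjacent blocks, one for each hole and two at the clock. These are
$2I+12m+1$ missing particles. So $2(c+3T)-(2I+12m+1)+f(c)$ particles
cross, while the rows contain $2(c+3T)$ moves.

By (G1) and (G2), level $c+1$ holds at most two particles at time $c/3$.
So one of the three moves that end there is vacant. Finally, the rows
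that are not full contain at most $5K$ particles.
\end{proof}

The next lemma says that a change of sign along a cut costs vacancies.

\begin{lemma}\label{lem:local}
All particles in a full row have the same sign. Consider the rows
strictly between two full rows of a cut.
\begin{enumerate}[(a)]
\item If the two full rows have opposite signs, there are at least two
vacancies between them. If there are exactly two, then the number of
particles of each sign between them is $2$ modulo $3$.
\item If the two full rows have the same sign and there are $M\ge1$
particles of the opposite sign between them, there are at least two
vacancies between them. If there are exactly two, then $M=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the levels $c,c-1,c-2$ the \emph{tails} $\alpha,\beta,\gamma$ and
the levels $c+1,c+2,c+3$ the \emph{heads} $1,2,3$. A row is the
bipartite graph with the edges
\[
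\alpha1,\ \alpha2,\ \alpha3,\ \beta1,\ \beta2,\ \gamma1 .
\]
Particles of opposite signs use vertex-disjoint edges, and any five of
the edges form a connected graph. So a \emph{mixed} row, i.e., one with
both signs, has at least two vacancies.

The particles on level $c$ at time $r+1$ come from distinct levels in
$[c-3,c]$. Those on level $c+1$ at time $r+1$ go to distinct levels in
$[c+1,c+4]$. For each sign $s$ this gives two rules.
\begin{enumerate}[(R1)]
\item If $s$ occurs at $i$ tails of row $r$, then $-s$ occurs on at most
$4-i$ edges at tail $\alpha$ of row $r+1$.
\item If $s$ occurs at $i$ heads of row $r+1$, then $-s$ occurs on at
most $4-i$ edges at head $1$ of row $r$.
\end{enumerate}
Assume that there are at most two vacancies between the given rows.

Suppose first that no row between them is mixed. In both (a) and (b)
there are then consecutive rows $r$, $r+1$ of opposite signs. If row $r$
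uses all tails, then by (R1) both vacancies are at tail $\alpha$ of row
$r+1$. Then row $r$ is full and row $r+1$ uses $\beta1$ and $\beta2$,
which contradicts (R2). Symmetrically, if row $r+1$ uses all heads, then
both vacancies are at head $1$ of row $r$. Then row $r+1$ is full and row
$r$ uses $\alpha2$ and $\beta2$, which contradicts (R1). So row $r$ has
an unused tail and row $r+1$ has an unused head. The vacancies must
therefore be $\gamma1$ in row $r$ and $\alpha3$ in row $r+1$. In
particular the sign changes only once. We are in case~(a), and the
number of particles of each sign is $5$ modulo $6$.

Now suppose that there is a mixed row. It contains both vacancies, and
all other rows in the range are full. By (R1), consecutive full rows
have the same sign. Let $s$ be the sign of the earlier rows and $s'$
that of the later rows. In the mixed row, $-s$ occurs at only one head
by (R2), and $-s'$ occurs at only one tail by (R1). If $s'=s$, then $-s$
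occurs on a single edge, which proves~(b). If $s'=-s$, then one sign is
confined to a head and the other to a tail. Three edges at one head use
all tails, and three edges at one tail use all heads. So each sign has
two of the four used edges, which proves~(a).
\end{proof}

Next we show that no particle gets through the opposite sign much faster
than a flyer, in either direction. Let $\psi_c(x)$ be the number of
particles of the opposite sign that are to the left of the particle $x$
at the cut $c$.

\begin{lemma}\label{lem:speed}
If $x$ crosses the cuts $c<c'$, then
$|\psi_{c'}(x)-\psi_c(x)|\le c'-c+2K$.
\end{lemma}

\begin{proof}
Let $x$ cross in the rows $\rho$ and $\rho'$. Put $U=c'-c$,
$D=\rho'-\rho$ and $\Delta=\psi_{c'}(x)-\psi_c(x)$. The number of all
particles to the left of $x$ at $c$ is
$c+3T+6(c/3-1-\rho)+\varepsilon$ with $-K\le\varepsilon\le5$, and
similarly at $c'$. The number of those with the sign of $x$ does not
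change. Hence
\begin{equation}\label{eq:delta}
|\Delta-(3U-6D)|\le K+5 .
\end{equation}
Between the times $\rho$ and $\rho'$ the particle $x$ advances by at
least $U-2$ levels. So $3D\ge U-2$, and $\Delta\le U+K+9$.

In a round in which $x$ advances by $p=0,1,2,3$ levels, there are
$3,1,0,0$ moves, respectively, that start below $x$ and end above it.
So at most $3-p$ particles of the opposite sign overtake $x$ in this
round, and at most $3D-(U-2)$ do so between the times $\rho$ and
$\rho'$. The number of opposite particles that are below $x$ or
collected at time $\rho$ differs from $\psi_c(x)$ by at most $8$. Indeed,
the two counts can disagree only on the two levels in $[c-2,c]$ that do
not hold $x$. The same is true for $\rho'$ and $c'$. Thus
$-\Delta\le3D-U+18$. With \eqref{eq:delta} we get
$-2\Delta\le6D-2U+36\le U-\Delta+K+41$, and so $-\Delta\le U+2K$.
\end{proof}

Every cut is crossed by the clock, by all particles of the blocks
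between $F$ and $Z^*$, by the rightmost $z_0$ particles of $F$, and by
the leftmost $z_0$ particles of $Z^*$. The \emph{neighbors} of a block
$B$ are the rightmost particle of the previous block and the leftmost
particle of the next block. At a cut, a neighbor has \emph{passed} a
particle of $B$ if their order is opposite to their order at time $-T$.
Let $\delta_c(B)$ be the largest number of particles of $B$ that one
neighbor has passed at $c$. By Lemma~\ref{lem:speed},
\begin{equation}\label{eq:speed}
|\delta_{c'}(B)-\delta_c(B)|\le|c'-c|+2K .
\end{equation}

A \emph{marker} of $B$ is a full row that contains a particle of $B$
which no neighbor has passed. By Lemma~\ref{lem:budget}, a marker exists
if more than $2\delta_c(B)+5K$ particles of $B$ cross. Particles of one
sign keep their order, so each block of the opposite sign lies entirely
on its original side of the marker. In particular, the markers appear in
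the order of their blocks.

We first show that nothing happens before the clock arrives.

\begin{lemma}\label{lem:frozen}
We have $\delta_c(B)\le5K$ for all blocks $B$ and all cuts $c\le c_1$.
\end{lemma}

\begin{proof}
All neighbors cross $c_0$ at negative times, when they are still in
their original order. So $\delta_{c_0}(B)\le8$, as in the proof of
Lemma~\ref{lem:speed}. Suppose that the claim holds for $c-3$. Then
$\delta_c(B)\le8K$ for all $B$ by \eqref{eq:speed}. Every block has more
than $21K$ crossing particles, so we can fix a marker for each block.
For $F$ we choose one that contains one of its $13K+1$ rightmost
particles.

The clock crosses $c_0$ in round $-1$, with between $3W-6$ and $3W+10$
particles of $F$ to its right. By Lemma~\ref{lem:speed}, at the cut $c$
this number lies between $16K-6$ and $6W$. So the clock is to the left
of the marker of $F$, and there is another full positive row to the left
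of the clock. By Lemmas~\ref{lem:budget} and~\ref{lem:local}(b), at least
three vacancies are to the left of the marker of $F$.

The markers delimit $I$ segments. Define the \emph{excess} of a segment
as its number of vacancies minus $2$. By Lemma~\ref{lem:local}(a) it is
nonnegative, and by Lemma~\ref{lem:budget} the total excess is at most
$12m-2$. If both segments next to the marker of a negative block $B$ have
excess $0$, then $|B|\equiv2+6+2\equiv1\pmod3$. This is false for the
$12m-2$ blocks with a hole, and different negative blocks have different
segments. So these blocks use up the total excess, and no segment has
excess $2$ or more.

Now suppose that a neighbor $x$ has passed more than $5K$ particles of
$B$. One of them is in a full row. Going from the marker of the block of
$x$ towards $B$, we meet this row, then $x$, and then the marker of $B$.
By the two parts of Lemma~\ref{lem:local} this segment has at least four
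vacancies, a contradiction.
\end{proof}

From now on let $c_1\le c\le c_3$. By Lemma~\ref{lem:frozen} and
\eqref{eq:speed} we have $\delta_c(B)\le5q+7K\le6q$ for all $B$. So every
block other than the blocks $P$ and $Q$ has a marker, and we fix one. In
each gadget, the positive particles between the markers of $S_1$ and
$S_2$ are exactly those of $P$. Since $|P|>5K$, they form at least one
full row. The same holds for $Q$. For a gadget $\Gamma$ let
$e_c(\Gamma)$ be the number of vacancies between the markers of the two
blocks next to $\Gamma$, minus $12$. By Lemma~\ref{lem:local}(a) we have
$e_c(\Gamma)\ge0$. The separators ensure that the gadgets share the
vacancies in groups of three.

\begin{lemma}\label{lem:three}
For $c_1\le c\le c_3$ we have
$f(c)+3\sum_\Gamma\lceil e_c(\Gamma)/3\rceil\le12m$.
\end{lemma}

\begin{proof}
For a block $B$ with a fixed marker, let $i(B)$ be the number of blocks
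to the right of $B$, and let $V(B)$ be the number of vacancies to the
right of its marker. Put $G(B)=f(c)+V(B)-2i(B)$. By
Lemma~\ref{lem:local}(a), $G$ does not decrease from right to left.
Across a gadget $\Gamma$ it grows by $e_c(\Gamma)$. Moreover
$G(Z^*)\ge f(c)$, and $G(F)\le12m$ by Lemma~\ref{lem:budget}. So it
suffices to show that, for each separator $X,Y,Z$, the interval
$[G(Z),G(X)]$ contains a multiple of $3$.

This is clear if $G(X)\ge G(Z)+2$. Otherwise there is a block
$B\in\{Y,Z\}$ with exactly two vacancies between its marker and the
marker of the previous block. Let $N$ be the number of crossing
particles in $B$ and in the blocks to its right. We count them at time
$-T$, as in Lemma~\ref{lem:budget}. Each gadget has three holes, so
$N\equiv f(c)-1-2i(B)\pmod3$. By Lemma~\ref{lem:local}(a), the number of
crossing particles in the marker of $B$ and to its right is congruent to
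$N-2$. Each row has six moves, and hence
$V(B)\equiv2-N\equiv2i(B)-f(c)$. So $3$ divides $G(B)$.
\end{proof}

We say that a block $B$ is \emph{entered} at $c$ if $\delta_c(B)>5K$,
and \emph{traversed} at $c$ if $\delta_c(B)\ge|B|-5K$.

\begin{lemma}\label{lem:gadget}
Let $c_1\le c\le c_3$, and let $\Gamma$ be a job whose block $Q$ is not
traversed at $c$. Then $e_c(\Gamma)\ge1$. If in addition $P$ is not
traversed and at least one of $P$ and $Q$ is entered, then
$e_c(\Gamma)\ge4$.
\end{lemma}

\begin{proof}
The \emph{inside} of $P$ consists of the rows between the leftmost and
the rightmost full row of particles of $P$, and likewise for $Q$. The
other rows of the gadget form three \emph{zones} around the markers of
$S_1,S_2,S_3$. Each zone is bounded by full positive rows. By
Lemma~\ref{lem:local}(a) a zone has at least four vacancies. Call the
zone of $S_i$ \emph{intact} if its negative particles are exactly those
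of $S_i$. Since $3$ divides $|S_i|$, an intact zone has at least five
vacancies and contributes at least $1$ to $e_c(\Gamma)$. By
Lemma~\ref{lem:local}(b), an inside contributes at least $2$ if it holds
one negative particle, and at least $3$ if it holds more.

If $Q$ is not traversed, then neither of its neighbors has passed all
its full rows. So no negative particle has reached the zone on the other
side of $Q$. If $Q$ is also entered, then some neighbor has passed one
of these rows and lies inside $Q$. The same holds for $P$.

For the first claim, either there is a negative particle inside $Q$, or
the zone of $S_3$ is intact. For the second claim, at least one inside
holds a negative particle. If both do, then $e_c(\Gamma)\ge2+2$.
Otherwise assume by symmetry that only the inside of $P$ does. Then the
zone of $S_3$ is intact. If there are several negative particles inside
$P$, we get $e_c(\Gamma)\ge3+1$. If there is only one, then the zone of
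$S_1$ or of $S_2$ is intact as well, and $e_c(\Gamma)\ge2+1+1$.
\end{proof}

\begin{lemma}\label{lem:no}
If the start admits a play, then the instance of \TP{} has a solution.
\end{lemma}

\begin{proof}
Let $c^*=c_1+3q-15K$, so that $c_2\le c^*\le c_3$. For
$c_1\le c\le c^*$, Lemma~\ref{lem:frozen} and \eqref{eq:speed} give
$\delta_c(Q)\le3q-8K<|Q|-5K$ in every job. So at these cuts no job has
its block $Q$ traversed, and all $3m$ jobs have $e_c(\Gamma)\ge1$. Call a
job \emph{busy} at $c$ if $e_c(\Gamma)\ge4$. By Lemma~\ref{lem:three}, at
most $m-f(c)/3$ jobs are busy at $c$. Thus at most $m$ jobs are busy at
any cut in $[c_1,c_2]$, and no job is busy at a cut in $[c_2,c^*]$.

We claim that in every job the block $P$ is traversed at $c_2$. Suppose
that it is not. The job is not busy, so by Lemma~\ref{lem:gadget} neither
$P$ nor $Q$ is entered at $c_2$. By \eqref{eq:speed}, $P$ is not
traversed at the next cut, and we can repeat the argument. In the end we
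find that $Q$ is not entered at $c^*$. Therefore
$\delta_{c_3}(Q)\le2q+22K<|Q|-5K$, and $e_{c_3}(\Gamma)\ge1$. This
contradicts Lemma~\ref{lem:three}, because $f(c_3)=12m$.

For job $j$ consider the first cut in $[c_1,c_2]$ at which $P$ is
traversed, and the last cut before it at which $P$ is not entered. The
latter is at least $c_1$ by Lemma~\ref{lem:frozen}. By \eqref{eq:speed}
the two cuts differ by at least $|P|-12K=3a_jE-2-12K$. So the cuts
strictly between them form an interval $J_j$ of at least $a_jE-5K$
consecutive cuts. By Lemma~\ref{lem:gadget} the job is busy at all of
them.

No cut lies in more than $m$ of the intervals $J_j$. Coloring the
intervals greedily in the order of their left ends, we split them into
$m$ classes of pairwise disjoint intervals. There are fewer than
$\sigma E+2m^6$ cuts strictly between $c_1$ and $c_2$. So each class $C$
satisfies
\[
\sum_{j\in C}a_j\le\sigma+\frac{2m^6+15mK}{m^7}<\sigma+1 .
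\]
The classes are a solution of \TP.
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:game},
\ref{lem:yes} and~\ref{lem:no}.

\section{Being Certain to Break}

A team near the top of the table has the opposite concern: it wants to
know whether it can still miss the break. We answer this question by
turning the table upside down.

\begin{theorem}\label{thm:safe}
With $k$ given in unary, it is \coNP-complete to decide whether $t_1$
breaks for all outcomes of the remaining $k$ rounds. This holds even if
$b=n/2$, $k\le n/48$, and all initial scores lie in $\{0,\dots,n\}$.
\end{theorem}

\begin{proof}
Outcomes in which $t_1$ misses the break certify a negative answer. For
hardness, take an instance from Lemma~\ref{lem:game}, in which $s_1=0$.
Define new scores $s_1'=3k$ and $s_i'=3k+1-s_i$ for $i\ge2$, and reverse
the order that breaks ties among $t_2,\dots,t_n$. We have $s_i>s_1$ if
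and only if $s_i'\le s_1'$. So the new ranking is the reverse of the old
one, and the same groups of four teams play each other. If we replace
each result of $p$ points by $3-p$ points, this remains true after every
round. Hence $t_1$ can finish in the upper half of the old tournament if
and only if it can finish in the lower half of the new one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aziz}
H.~Aziz, S.~Gaspers, S.~Mackenzie, N.~Mattei, P.~Stursberg, and T.~Walsh.
Fixing a balanced knockout tournament. In \emph{Proc.\ AAAI}, 2014.

\bibitem{BGHS}
T.~Bernholt, A.~G\"ulich, T.~Hofmeister, and N.~Schmitt.
Football elimination is hard to decide under the 3-point-rule.
In \emph{Proc.\ MFCS}, 1999.

\bibitem{CPS}
K.~Cechl\'arov\'a, E.~Potpinkov\'a, and I.~Schlotter.
Refining the complexity of the sports elimination problem.
\emph{Discrete Applied Mathematics}, 199, 2016.

\bibitem{CE}
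J.~N. Cooper and R.~B. Ellis.
Linearly bounded liars, adaptive covering codes, and deterministic random
walks. arXiv:0909.0029, 2009.

\bibitem{CS}
J.~N. Cooper and J.~Spencer.
Simulating a random walk with constant error.
\emph{Combinatorics, Probability and Computing}, 15(6), 2006.

\bibitem{CSz}
L.~Csat\'o and B.~R. Sziklai.
The efficacy-competitiveness frontier in the Swiss system.
arXiv:2610.01997, 2026.

\bibitem{CFL}
\'A.~Cseh, P.~F\"uhrlich, and P.~Lenzner.
The Swiss Gambit. arXiv:2302.10595, 2023.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of
NP-Completeness}. W.~H. Freeman, 1979.

\bibitem{KP01}
W.~Kern and D.~Paulusma.
The new FIFA rules are hard: complexity aspects of sports competitions.
\emph{Discrete Applied Mathematics}, 108(3), 2001.

\bibitem{KP04}
W.~Kern and D.~Paulusma.
The computational complexity of the elimination problem in generalized
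sports competitions. \emph{Discrete Optimization}, 1(2):205--214, 2004.

\bibitem{NW}
S.~Neumann and A.~Wiese.
This house proves that debating is harder than soccer.
In \emph{Proc.\ FUN}, LIPIcs 49, pages 25:1--25:14, 2016.
arXiv:1605.03063.

\bibitem{RSW}
Y.~Rabani, A.~Sinclair, and R.~Wanka.
Local divergence of Markov chains and the analysis of iterative
load-balancing schemes. In \emph{Proc.\ FOCS}, 1998.

\bibitem{Schwartz}
B.~L. Schwartz.
Possible winners in partially completed tournaments.
\emph{SIAM Review}, 8(3), 1966.

\end{thebibliography}

\end{document}
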